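# On the Dynamics of Early-Learning Regularization: A Sharp Threshold for Memorization and Optimal Label Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-learning regularization (ELR) is a widely used way to keep a classifier from memorizing wrong labels. Liu et al. (2020), who introduced it, left the analysis of its dynamics open. We give this analysis for two-class Gaussian mixtures with randomly flipped labels, keeping the method's moving-average targets and an infinite training horizon. When the signal is strong, linear classifiers and two-layer ReLU networks trained with ELR retain a near-optimal test error exponent at *every* iteration, in any dimension. When the signal is at the critical scale, the linear model has a *sharp threshold* in the regularization strength: above it every wrong label is corrected forever, and below it every wrong label is memorized forever. This threshold is finite even when ordinary training has no early-learning phase. As the noise rate $\eta$ approaches $1/2$, the signal needed by ELR grows as $\log\frac1{1-2\eta}$, whereas early stopping needs at least $\frac1{1-2\eta}$. Finally, with a large constant strength, ELR recovers all labels down to the information-theoretic limit.

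## 1 Introduction

Large classifiers can fit arbitrary labels (Zhang et al., 2017), so mistakes in a training set are eventually memorized. Memorization usually comes late. During an *early-learning* phase, the model predicts the true class even on many mislabeled samples (Arpit et al., 2017). Early stopping exploits this phase, but it has to guess when the phase ends.

Much of the existing theory describes this behavior without any intervention. Li et al. (2020) proved that networks near their initialization resist label noise if they are stopped early. Liu et al. (2020) proved that a linear classifier on a Gaussian mixture first improves on the mislabeled samples and later memorizes them.

Liu et al. (2020) also proposed a remedy. *Early-learning regularization* rewards each prediction for agreeing with a moving average of its own past values. They supported the method with a gradient calculation and experiments, and left its dynamics and the extension of their theory to nonlinear models as open problems. The penalty is nonconvex, depends on the whole training history, and reinforces wrong predictions as readily as right ones. We therefore ask:

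> *When does ELR prevent memorization, and does it need an early-learning phase to do so?*

| Regime | Outcome | Result |
|---|---|---|
| Strong signal, with ELR | Accurate at all times; linear models and ReLU networks | Theorem 4.3 |
| Critical signal, with ELR | All wrong labels corrected above $\lambda_c$, all memorized below | Theorem 4.4 |
| Critical signal, without ELR | Memorization from the first step if the signal is below $1/(1-2\eta)$ | Proposition 4.6 |
| Dimension of order $n\log n$ | Exact recovery at the information-theoretic threshold | Theorem 4.7 |

*Table 1: Regimes and results.*

**Our main contributions.** We answer both parts of the question for binary Gaussian mixtures, the data model of Liu et al. (2020).

- *ELR makes early learning permanent.* With a strong signal, any strength $\lambda>2\eta$ works, and no stopping rule is needed.
- *ELR does not need early learning.* It corrects all labels in a regime where cross-entropy and common robust losses fit every wrong label at every iteration. We characterize the strength at which this happens.
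- *ELR reaches the statistical limit.* In the scaling where exact recovery has a phase transition, a large enough constant $\lambda$ works throughout the interior of the feasible region.

To our knowledge, these are the first guarantees for the training trajectory of ELR.

## 2 Related Work

**Label Noise Theories.** Benign overfitting results show that a model can memorize wrong labels and still generalize (Chatterji & Long, 2021; Frei et al., 2022a; Kou et al., 2023). Boncoraglio & Zdeborová (2026) study when early stopping benefits kernel gradient flow. Guarantees for explicit remedies include regularization in the kernel regime (Hu et al., 2020) and sparse modeling of the noise (Liu et al., 2022). These works do not analyze ELR.

**Learning from a Model's Own Predictions.** The targets of ELR come from temporal ensembling (Laine & Aila, 2017). The closest dynamical guarantee we know is that of Dong et al. (2019), for a scheduled self-distillation algorithm on clusterable data in the kernel regime. Its first phase relies on early learning. Frei et al. (2022b) analyze self-training on fresh unlabeled data, starting from a sufficiently accurate classifier. For Gaussian mixtures without labels, Ndaoud (2022) found the exact recovery threshold and attained it by a spectrally initialized iteration; see also Abbe et al. (2022).

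*In comparison*, we study gradient descent on the ELR objective with fixed hyperparameters and no warm start. Our threshold results include regimes with no early-learning phase.

## 3 Problem Setup

**Basic Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|v\|_n=\|v\|_2/\sqrt n$, and $\|\cdot\|_{\infty\to\infty}$ for the largest absolute row sum. Let $(x)_+=\max(x,0)$ and $(x)_-=\max(-x,0)$. The standard normal distribution function is $\Phi$.

**Binary Classification.** The samples $(x_i,y_i)$, $i\in[n]$, are independent. The label $y_i$ is uniform on $\{\pm1\}$, and $x_i\sim\mathcal N(y_i\mu,I_d)$ given $y_i$. Put $R=\|\mu\|_2$ and $z_i=y_ix_i=\mu+\zeta_i$, so the $\zeta_i$ are independent standard Gaussian vectors.

**Label Flipping.** The learner observes $\tilde y_i=s_iy_i$. The signs $s_i$ are independent of each other and of the data, with $\mathbb P(s_i=-1)=\eta\in(0,1/2)$. A sample is *clean* if $s_i=1$ and *noisy* otherwise. We abbreviate $\delta=1-2\eta$.

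**Models.** A score $h(x)$ defines class probabilities $p_\pm(x)=e^{\pm h(x)}/(2\cosh h(x))$. We consider the linear model $h(x)=\langle w,x\rangle$ and the network

$$h(x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle w_{j,r},x\rangle),\qquad \sigma(v)=\max(v,\gamma v),\quad\gamma\in[0,1].$$

The second layer is fixed, and $\sigma'(0)=1$. The choice $\gamma=0$ gives ReLU, and $\gamma=1$ gives a linear classifier.

**Gradient Descent with ELR.** Fix a strength $\lambda>0$ and a momentum $\beta\in[0,1)$. Let $p_i^{(t)}\in\mathbb R^2$ be the prediction on $x_i$ at iteration $t\ge0$. The targets are

$$q_i^{(-1)}=0,\qquad q_i^{(t)}=\beta q_i^{(t-1)}+(1-\beta)p_i^{(t)}.$$

Holding them fixed, ELR takes a gradient step of size $\alpha$ on

$$\frac1n\sum_{i=1}^n\Big[-\log p_{\tilde y_i}(x_i)+\lambda\log\big(1-\langle p(x_i),q_i^{(t)}\rangle\big)\Big].\tag{1}$$

**Evaluation.** The *true margin* of sample $i$ is $u_i^{(t)}=y_ih^{(t)}(x_i)$. A noisy sample is *corrected* if $u_i^{(t)}>0$ and *memorized* if $u_i^{(t)}<0$. The test error is $\operatorname{err}(h)=\mathbb P(yh(x)\le0)$ on a fresh sample with its true label.

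## 4 Main Results

We work under one of two conditions.

**Condition 4.1 (Strong signal).** Let $\lambda>2\eta$ and $\rho=2+\sqrt{d/n}$. For a sufficiently large constant $C=C(\eta,\lambda,\beta)$:

1. The signal satisfies $R\ge C\rho$.
2. The network is trained with step $\alpha=am/R^2$, where $0<a\le1/C$.
3. The initialization is independent of the training set, and $\|w_{j,r}^{(0)}\|_2\le a\rho/R^2$ for all $j,r$.

**Condition 4.2 (Critical signal).** The parameters $\eta,\lambda,\beta$ are fixed, and $n\to\infty$.

1. We have $d/n\to\infty$ and $nR^2/d\to\nu\in(0,\infty)$.
2. The linear model starts at $w=0$ and is trained with step $\alpha=an/d$, where $a>0$.

**Remarks on the Conditions.** Condition 4.1 does not require nearly orthogonal inputs. It includes the data regime of Liu et al. (2020), where $d$ is proportional to $n$ and $R$ is a large constant. Under Condition 4.2, the part of a margin due to the sample itself is comparable to the part due to the shared signal. Han et al. (2025) used this scaling, and this split of clean and noisy margins, for cross-entropy training of convolutional networks.

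### 4.1 Learning with a Strong Signal

**Theorem 4.3.** *Under Condition 4.1, with probability at least $1-(2m+3)e^{-n/C}$, the following hold simultaneously for all $t\ge1$:*

1. *The fraction of training samples with $u_i^{(t)}\le0$ is at most $C\rho^2/R^2$.*
2. *The test error satisfies $\operatorname{err}(h^{(t)})\le2\Phi(C\rho-R)$.*

The Bayes error is $\Phi(-R)$, so the exponent in the second bound is asymptotically optimal as $R/\rho\to\infty$.

**Insights from Theorem 4.3.** When $d\ge n$, the observed labels are linearly separable, and unregularized gradient descent on a linear model eventually fits all of them (Soudry et al., 2018). With ELR, the number of memorized labels stays small however long training runs. Any $\lambda\ge1$ meets the requirement $\lambda>2\eta$.

### 4.2 Learning with a Critical Signal

**Theorem 4.4.** *There is a number $\lambda_c=\lambda_c(\nu,\eta)\in(0,\infty)$, independent of $\beta$, with the following property. Assume Condition 4.2, $d/n^2\to\infty$ and $\lambda\ne\lambda_c$. There are constants $T,a_0>0$ such that, with probability tending to one, for all $a\le a_0$ and all $t\ge T/a$:*

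1. *Every clean sample is classified correctly.*
2. *If $\lambda>\lambda_c$, every noisy sample is corrected.*
3. *If $\lambda<\lambda_c$, every noisy sample is memorized.*

The threshold is determined by the planar system (4) below. The next result locates it.

**Proposition 4.5.** *Let $\vartheta=\frac{1+\nu\eta}{\nu(1-\eta)}$.*

1. *If $\nu\delta\ge1$, then $\lambda_c=\vartheta\le1$. If $\nu\delta<1$, then $\lambda_c\ge\vartheta>1$.*
2. *Let $\lambda>1$ and $\omega=\frac{\lambda-1}{4\lambda}$. If $\nu>\omega^{-1}\log(1+\omega/\delta)$, then $\lambda>\lambda_c$.*
3. *For each $\lambda>1$ there is $c>0$ such that $\lambda<\lambda_c$ whenever $\delta\le c$ and $\nu\le c\log(1/\delta)$.*

### 4.3 Learning without ELR

For comparison, replace (1) by $\frac1n\sum_i\ell(\tilde y_ih(x_i))$, where $\ell$ is differentiable.

**Proposition 4.6.** *Suppose that $-\ell'$ is nonnegative, nonincreasing and $L_\ell$-Lipschitz on $[0,\infty)$, and that $\ell'(0)<0$. Assume Condition 4.2, $d/n^2\to\infty$, $aL_\ell(1+\nu)\le1$ and $\nu\delta<1$. With probability tending to one, $\tilde y_ih^{(t)}(x_i)>0$ for every $i$ and every $t\ge1$.*

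This covers cross-entropy, mean absolute error (Ghosh et al., 2017), generalized cross-entropy (Zhang & Sabuncu, 2018) and the unhinged loss (van Rooyen et al., 2015).

**Insights from Propositions 4.5 and 4.6.** When $\nu\delta<1$, no stopping time makes these losses correct even one label. ELR corrects all of them once $\lambda>\lambda_c$. For any fixed $\lambda>1$, the normalized sample size $\nu$ needed by ELR is of order $\log(1/\delta)$ as $\delta\to0$, compared with at least $1/\delta$ for early stopping. For example, at $\eta=0.49$ early stopping needs $\nu\ge50$, while $\nu\ge14$ suffices for ELR with $\lambda=3$.

### 4.4 Exact Recovery at the Statistical Limit

In smaller dimension, interference between samples can make some labels unrecoverable.

**Theorem 4.7.** *Fix $A,B>0$, and let $d=(B+o(1))\,n\log n$.*

1. *Suppose $A^2>2(A+B)$. Assume Condition 4.2 with $R^2=(A+o(1))\log n$, so that $\nu=A/B$. For every $\lambda\ge\lambda_0(A,B,\eta)$ there are constants $T,C_1$ such that the following holds with probability tending to one. For all $a\le n^{-C_1}$, we have $u_i^{(t)}>0$ for every $i$ and every $t\ge T/a$, and*

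$$\limsup_{t\to\infty}\operatorname{err}(h^{(t)})\le\Phi\left(-(1-o(1))R\sqrt{\frac{\nu}{1+\nu+4\eta(1-\eta)/(\lambda-2\eta)^2}}\right).$$

2. *Suppose $A^2<2(A+B)$, and draw $\mu\sim\mathcal N(0,\frac{A\log n}{d}I_d)$. Every estimator based on $(x_i,\tilde y_i)_{i\le n}$ recovers $(y_i)_{i\le n}$ with probability tending to zero.*

**Remarks on Theorem 4.7.** The boundary is the clustering threshold of Ndaoud (2022), and part 2 checks that noisy labels do not move it. The new statement is that ELR attains it. The mean classifier $\sum_iy_ix_i$, which uses the true labels, has $\nu/(1+\nu)$ under the square root. Relative to that classifier, the cost of label noise in the exponent is $O(\lambda^{-2})$.

## 5 Proof Sketch

**Technical Novelty.** Two lemmas remove the history from the problem. The first rewrites the ELR gradient exactly. Define the score of a target and the *lag* by

$$\phi_i^{(t)}=\frac12\log\frac{1-q_{i,-}^{(t)}}{1-q_{i,+}^{(t)}},\qquad e_i^{(t)}=y_i\tanh\big(h^{(t)}(x_i)-\phi_i^{(t)}\big).$$

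Throughout, $\kappa=\lambda-1$ and $G=2\lambda+2$.

**Lemma 5.1.** *The negative derivative of the $i$-th summand of (1) with respect to $u_i$ is*

$$g_i^{(t)}=s_i+\kappa\tanh u_i^{(t)}-\lambda e_i^{(t)},\qquad |g_i^{(t)}|\le G.\tag{2}$$

The second lemma bounds the lag for any model and any horizon. Set $u_i^{(-1)}=0$.

**Lemma 5.2.** *For all $i$ and $t$,*

$$\sum_{k=0}^t|e_i^{(k)}|\le\frac4{1-\beta}\sum_{k=0}^t|u_i^{(k)}-u_i^{(k-1)}|.$$

*The same inequality holds with both sums replaced by maxima.*

Cross-entropy is the sum of a linear term and a label-free even term (Patrini et al., 2016). Lemma 5.1 shows that ELR rescales the even term and reverses its sign when $\lambda>1$. By Lemma 5.2, the remainder is small when the step is small.

### 5.1 Learning with a Strong Signal

We use a signal-noise decomposition of each neuron (Cao et al., 2022). Since (2) is bounded, the noise part grows at most linearly in $t$. As long as most true margins are positive, the signal part grows linearly at a much larger rate. These two facts sustain each other by induction (Appendix B).

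### 5.2 Learning with a Critical Signal

Let $Z$ have rows $z_i$, and let $K=ZZ^\top/d$. The linear model obeys

$$u^{(t+1)}=u^{(t)}+aKg^{(t)}.\tag{3}$$

The matrix $K$ is close to $K_0=I+\frac\nu n\mathbf 1\mathbf 1^\top$. In the time $\tau=at$, clean and noisy margins therefore track the solution of

$$\begin{gathered}U'=g_++\nu M,\qquad V'=g_-+\nu M,\qquad U(0)=V(0)=0,\\ g_+=1+\kappa\tanh U,\qquad g_-=-1+\kappa\tanh V,\qquad M=(1-\eta)g_++\eta g_-.\end{gathered}\tag{4}$$

For $\lambda>1$ its orbits are ordered in $\lambda$, which gives a single threshold (Appendix C). Invariant regions extend the approximation to all times (Appendix D).

**Two-Stage Analysis.** For large $\lambda$, *Stage I* resembles a power iteration, as does the early phase of EM for symmetric mixtures (Wu & Zhou, 2021). The true labels grow at exponential rate $\kappa(1+\nu)$ and the flips at rate $\kappa$, so the true labels prevail even if they start behind. In *Stage II*, the hyperbolic tangents saturate and every margin grows linearly. For Theorem 4.7 we control each sample through both stages with leave-one-out trajectories, a technique used for gradient descent by Ma et al. (2020) (Appendix E).

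## 6 Conclusion and Limitations

We analyzed the full training trajectory of ELR on Gaussian mixtures. The method preserves early learning when it occurs. With enough strength, it also corrects labels when early learning does not occur, down to the statistical limit.

**Limitations.** We treat two classes, isotropic Gaussian inputs, symmetric label noise and full-batch updates with small steps. The network has a fixed second layer and a small initialization. The sharp results concern the linear model. Theorem 4.4 needs $d\gg n^2$, and Theorem 4.7 needs a polynomially small step. We have no closed form for $\lambda_c$ when $\nu\delta<1$, and we report no experiments.

## A Preliminary Lemmas

In the next two proofs we fix a sample and drop its index.

**Proof of Lemma 5.1.** Put $r_\pm=1-q_\mp>0$, so that $\phi=\frac12\log(r_+/r_-)$. Then

$$1-\langle p,q\rangle=p_+r_-+p_-r_+=\sqrt{r_+r_-}\,\frac{\cosh(h-\phi)}{\cosh h}.$$

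Also $-\log p_{\tilde y}=\log(2\cosh h)-\tilde yh$. Up to a term independent of $h$, the summand of (1) is therefore

$$-\tilde yh-\kappa\log\cosh h+\lambda\log\cosh(h-\phi).$$

Differentiating with respect to $u=yh$ gives (2). ∎

**Proof of Lemma 5.2.** We have $r_\pm^{(t)}=\beta r_\pm^{(t-1)}+(1-\beta)p_\pm^{(t)}$ and $r_+^{(t)}+r_-^{(t)}=1+\beta^{t+1}$. Hence $\phi^{(-1)}=0$ and

$$\tanh\phi^{(t)}=(1-\theta)\tanh\phi^{(t-1)}+\theta\tanh h^{(t)},\qquad\theta=\frac{1-\beta}{1+\beta^{t+1}}\in\Big[\frac{1-\beta}2,1\Big].$$

Write $h=h^{(t)}$. For $v\in[0,\theta]$, define $\phi(v)$ by the same formula with $v$ in place of $\theta$. It moves monotonically toward $h$. By the addition formula for $\tanh$,

$$|\phi'(v)|\ge\frac{|\tanh h-\tanh\phi(v)|}{1-\tanh^2\phi(v)}=\frac{|\tanh(h-\phi(v))|}{1+\tanh\phi(v)\tanh(h-\phi(v))}\ge\frac{|e^{(t)}|}2.$$

Let $J_t=|h^{(t)}-\phi^{(t)}|$ and $J_{-1}=0$. Integrating over $v$ gives

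$$J_t+\frac{1-\beta}4|e^{(t)}|\le|h^{(t)}-\phi^{(t-1)}|\le J_{t-1}+|u^{(t)}-u^{(t-1)}|.$$

Summation proves the first claim. If $\frac{1-\beta}4|e^{(t)}|>|u^{(t)}-u^{(t-1)}|$, then $J_t<J_{t-1}$, and so $|e^{(t)}|<|e^{(t-1)}|$. Induction proves the second claim. ∎

Let $\Xi$ be the matrix with rows $\zeta_i$, and let $\hat\eta$ be the fraction of noisy samples.

**Lemma A.1 (Davidson & Szarek, 2001).** *With probability at least $1-e^{-n/2}$, $\|\Xi\|_2\le\sqrt d+2\sqrt n$. If $d\ge n$, then with probability at least $1-e^{-n/2}$ its $n$-th singular value is at least $\sqrt d-2\sqrt n$.*

**Lemma A.2.** *Under Condition 4.2, with probability tending to one, $\hat\eta=\eta+o(1)$ and $\|K-K_0\|_2=o(1)$. If $d/n^2\to\infty$, then also $\|K-K_0\|_{\infty\to\infty}=o(1)$.*

*Proof.* The first claim is the law of large numbers. For the others, write

$$K-K_0=\Big(\frac{nR^2}d-\nu\Big)\frac{\mathbf 1\mathbf 1^\top}n+\frac{\mathbf 1(\Xi\mu)^\top+(\Xi\mu)\mathbf 1^\top}d+\Big(\frac{\Xi\Xi^\top}d-I\Big).$$

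The first term is $o(1)$ in both norms. With probability tending to one, $\|\Xi\mu\|_2\le2R\sqrt n$. Together with Lemma A.1, this bounds the spectral norm of the other two terms by $O(\sqrt{n/d})$. Finally, $\|\cdot\|_{\infty\to\infty}\le\sqrt n\,\|\cdot\|_2$. ∎

## B Analysis with a Strong Signal

This section proves Theorem 4.3. Let $\Delta=\min(1,\lambda)-2\eta>0$ and $\varepsilon=\rho/R\le1/C$. We work on the event that $\|\Xi\|_2\le\rho\sqrt n$ and, for all $j,r$,

$$\frac1n\sum_{i:y_i=j}\big(s_i-(1-\lambda)_+\big)\ge\frac\Delta3,\qquad\frac1n\sum_is_i\,\sigma'(\langle w_{j,r}^{(0)},x_i\rangle)\ge\frac\Delta3.\tag{5}$$

Both averages have mean at least $\Delta/2$. For the second, condition on the initialization and use the symmetry of $x_i$. Hoeffding's inequality and Lemma A.1 give the stated probability.

### B.1 Signal-Noise Decomposition

Put $v_{j,r}=jw_{j,r}$. Suppressing the neuron index, gradient descent gives

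$$v^{(t)}=\frac a{R^2}\big(\Gamma^{(t)}\mu+b^{(t)}\big),\qquad\Gamma^{(t+1)}-\Gamma^{(t)}=\frac1n\sum_ig_i^{(t)}\sigma_i',\qquad b^{(t+1)}-b^{(t)}=\frac1n\sum_ig_i^{(t)}\sigma_i'\zeta_i.$$

Here $\sigma_i'=\sigma'(jy_i\langle v^{(t)},z_i\rangle)$, $\Gamma^{(0)}=0$ and $\|b^{(0)}\|_2\le\rho$. For $t\ge1$ we have $|\Gamma^{(t)}|\le Gt$ and $\|b^{(t)}\|_2\le2G\rho t$. Since $\|Zv\|_n\le(R+\rho)\|v\|_2$ for every $v$,

$$\|Zv^{(t)}-a\Gamma^{(t)}\mathbf 1\|_n\le\frac a{R^2}\big(GtR\rho+2G\rho t(R+\rho)\big)\le5G\varepsilon at.\tag{6}$$

The margins are

$$u_i=\frac1m\sum_r\big[\sigma(\langle v_{y_i,r},z_i\rangle)-\sigma(-\langle v_{-y_i,r},z_i\rangle)\big].\tag{7}$$

Each step moves a neuron by at most $aG(R+\rho)/R^2$. Hence $\|u^{(0)}\|_n\le4a$ and $\|u^{(t)}-u^{(t-1)}\|_n\le8Ga$. Lemma 5.2 then yields

$$\sum_{k=0}^t\frac1n\sum_i|e_i^{(k)}|\le\frac{32Ga(t+1)}{1-\beta}.\tag{8}$$

### B.2 Growth of the Signal

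We prove by induction that $\Gamma_{j,r}^{(t)}\ge\Delta t/6$ for all neurons. By (5), the increment at time $0$ is at least

$$\frac\Delta3-4Ga-\frac\lambda n\sum_i|e_i^{(0)}|.$$

Suppose the claim holds at a time $t\ge1$, and put $\varepsilon_1=(30G\varepsilon/\Delta)^2$. By (6) and Markov's inequality, each neuron has $\langle v^{(t)},z_i\rangle>0$ for all but $\varepsilon_1n$ samples. On those samples, $\sigma_i'$ equals $1$ if $y_i=j$ and $\gamma$ otherwise.

By (6) and (7), $u^{(t)}$ is within $10G\varepsilon at$, in the norm $\|\cdot\|_n$, of a vector whose entries are all at least $a\Delta t/6$. Thus at most $4\varepsilon_1n$ margins are nonpositive.

Now write

$$g_i=\big[s_i-(1-\lambda)_+\big]+\big[\kappa\tanh u_i+(1-\lambda)_+\big]-\lambda e_i.$$

The first bracket has absolute value at most $2$. The second is nonnegative when $u_i>0$ and is always at least $-\lambda$. Using (5) for both classes,

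$$\Gamma^{(t+1)}-\Gamma^{(t)}\ge\frac\Delta3-2G\varepsilon_1-\frac\lambda n\sum_i|e_i^{(t)}|.$$

Summing the increments and applying (8) gives

$$\Gamma^{(t+1)}\ge(t+1)\Big(\frac\Delta3-2G\varepsilon_1-4Ga-\frac{32\lambda Ga}{1-\beta}\Big)\ge\frac{\Delta(t+1)}6$$

for $C$ large. With $t=0$, the same display gives the base case. The bound $4\varepsilon_1$ proves part 1.

### B.3 Test Error

Fix $t\ge1$. Every $v_{j,r}$, and every average of them, has the form $\frac a{R^2}(\Gamma\mu+b)$ with $\Delta t/6\le\Gamma\le Gt$ and $\|b\|_2\le2G\rho t$. Any such vector $v$ satisfies

$$\langle v,\mu\rangle/\|v\|_2\ge R':=R-24G\rho/\Delta\ge1.$$

The norms of any two such vectors differ by a factor of at most $36G/\Delta$.

Let $N=\max_{j,r}\|v_{j,r}\|_2$ and $\bar v_j=\frac1m\sum_rv_{j,r}$. For a test point $z=yx$, formula (7) implies

$$yh(x)\ge\langle\bar v_y,z\rangle-\frac1m\sum_r\big(\langle v_{-y,r},z\rangle\big)_-.$$

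The first term is at most $N$ with probability at most $\Phi(36G/\Delta-R')$. For standard normal $W$ and $R'\ge1$, we have $\mathbb E(R'+W)_-\le\Phi(-R')$. By Markov's inequality, the subtracted average is at least $N$ with probability at most $\Phi(-R')$. Adding the two probabilities proves part 2. ∎

## C Analysis of the Planar System

In (4), set $S=(U+V)/2$, $D=(U-V)/2$, $P=(g_++g_-)/2$ and $Q=(g_+-g_-)/2$. Then $M=P+\delta Q$, and

$$\begin{gathered}S'=(1+\nu)P+\nu\delta Q,\qquad D'=Q,\\ P=\frac{\kappa\sinh2S}{\cosh2S+\cosh2D},\qquad Q=1+\frac{\kappa\sinh2D}{\cosh2S+\cosh2D}.\end{gathered}\tag{9}$$

For $\lambda\ge1$, both $S$ and $D$ are increasing, $P\ge0$, and $1\le Q\le\lambda$.

### C.1 Large Regularization

The next lemma covers an additional scalar equation, which we need in Appendix E.

**Lemma C.1.** *Let $0<\pi_0\le\nu\le C_0$. For each sufficiently large $\lambda$, the solution of*

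$$Y'=s+\kappa\tanh Y+\pi P+\chi Q,\qquad Y(0)=0,\tag{10}$$

*tends to $+\infty$, uniformly over $s=\pm1$, $\pi\ge\pi_0$ and $|\chi|\le C_0$. This includes $U$ and $V$, for which $(s,\pi,\chi)=(\pm1,\nu,\nu\delta)$.*

*Proof.* Let $\epsilon=1/\kappa$; here $o(1)$ refers to $\epsilon\to0$. Rescale time so that the right sides of (9) and (10) are multiplied by $\epsilon$. Then $\epsilon\le D'=\epsilon Q\le\epsilon+D$. Hence both $D$ and $\epsilon Q$ are at most $\epsilon e^\tau$.

Choose $\theta>0$ with $(1+\nu)/\cosh2\theta=1+\nu/2$. While $S,D\le\theta$, we have $S'\ge(1+\nu/2)S+\nu\delta\epsilon$, and so

$$S\ge\frac{\nu\delta\epsilon}{1+\nu/2}\big(e^{(1+\nu/2)\tau}-1\big).$$

Let $\tau_1$ be the time at which the right side equals $\theta$. Then $(1+\tau_1)\epsilon e^{\tau_1}=o(1)$. In particular, $D\le\theta$ up to $\tau_1$, and therefore $S(\tau_1)\ge\theta$. Moreover,

$$Y'\ge\min(Y,0)-(1+C_0)\epsilon e^\tau,$$

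so $Y(\tau_1)\ge-(1+C_0)\epsilon\tau_1e^{\tau_1}=-o(1)$.

Choose $L_0$ with $\tanh L_0\ge3/4$ and $C_0(1-\tanh L_0)\le1/4$. Put $c=\pi_0\tanh(\theta)/8$. On the interval $[\tau_1,\tau_1+L_0/c]$, we have $D=o(1)$, $\epsilon Q=o(1)$ and

$$\epsilon P\ge\frac{\tanh S}{\cosh2D}\ge\frac{\tanh\theta}2.$$

Thus $Y'\ge2c$ on this interval whenever $Y\ge-c$. At its end, all the solutions, including $U$ and $V$, are at least $L_0$.

While $U,V,Y\ge L_0$, we have $\epsilon Q\le\epsilon+(1-\tanh L_0)/2$. Each of the three derivatives is then at least $\frac34-\frac18-(1+C_0)\epsilon\ge\frac12$. This bound therefore persists forever. ∎

### C.2 The Threshold

Note that $V'=\nu(1-\eta)g_++(1+\nu\eta)g_-$. As $U\to\infty$, this becomes $\psi(V)+o(1)$, where

$$\psi(v)=(1+\nu\eta)\big(\lambda/\vartheta-1+\kappa\tanh v\big).$$

We have $\psi(-\infty)=\lambda(\nu\delta-1)$, and $\vartheta\le1$ exactly when $\nu\delta\ge1$.

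**Lemma C.2.** *There is $\lambda_c\in(0,\infty)$ satisfying Proposition 4.5(1) such that the following holds for $\lambda\ne\lambda_c$. We have $U\to\infty$, and $V$ has a limit $V_\infty$ with the sign of $\lambda-\lambda_c$. One of three cases occurs:*

- *(a) $V_\infty=+\infty$ and $\psi(+\infty)\ge0$, with strict inequality if $\lambda\ge1$.*
- *(b) $V_\infty=-\infty$ and $\psi(-\infty)\le0$, with strict inequality if $\lambda\ge1$.*
- *(c) $\lambda<1$, and $V_\infty$ is a finite nonzero root of $\psi$.*

*Proof.* First let $\lambda<1$. Then $Q\ge\lambda$, so $U-V\ge2\lambda\tau$. Fix $L$. At large times with $U\le L$, we have $g_-\ge-\lambda-o(1)$ and $g_+\ge\lambda$. Hence $U'\ge\lambda(1+\nu\delta)-o(1)$ at those times, which shows that $U\to\infty$.

Since $\psi$ is strictly decreasing, the equation $V'=\psi(V)+o(1)$ forces $V$ to converge to its root. If there is no root, $V$ tends to infinity with the sign of $\psi$. In either case the limit has the sign of $\psi(0)$, which is that of $\lambda-\vartheta$.

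For $\lambda=1$, the solution is $U=(\nu\delta+1)\tau$ and $V=(\nu\delta-1)\tau$.

Now let $\lambda>1$. Then $U'\ge1$, and

$$V''=\kappa\big[\nu(1-\eta)\operatorname{sech}^2(U)\,U'+(1+\nu\eta)\operatorname{sech}^2(V)\,V'\big].$$

If $V'\ge0$ at some time, then $V'$ increases strictly afterward, and case (a) holds. Since $V'(0)=\nu\delta-1$, this completes the proof when $\vartheta\le1$, with $\lambda_c=\vartheta$.

Suppose $\vartheta>1$. Either case (a) holds, or $V$ decreases to a limit in $[-\infty,0)$. By (9),

$$\frac{dS}{dD}=\frac{(1+\nu)\kappa\sinh2S}{\cosh2S+\cosh2D+\kappa\sinh2D}+\nu\delta.\tag{11}$$

The right side is nondecreasing in $\kappa$ for $S,D\ge0$. By comparison, so is $S(D)$. Since $V=S-D$ and $D\to\infty$, the limit $V_\infty$ is nondecreasing in $\lambda>1$.

A finite limit must satisfy $\psi(V_\infty)=0$, that is,

$$\tanh V_\infty=-\frac{\lambda/\vartheta-1}{\lambda-1}.$$

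For $\vartheta>1$, the right side is strictly *decreasing* in $\lambda$. Hence at most one $\lambda>1$ has a finite limit. There is therefore a threshold $\lambda_c$ with $V_\infty=-\infty$ below it and $V_\infty=+\infty$ above it. Lemma C.1 shows that it is finite.

Finally, in case (a), consider the first zero of $V'$. There $V\le0$, so $\lambda>g_+=-\vartheta g_-\ge\vartheta$. Thus $\lambda_c\ge\vartheta$. ∎

**Proof of Proposition 4.5.** Part 1 is contained in Lemma C.2.

For part 2, suppose case (a) fails, so that $S<D$ for all $D>0$. On $0\le D\le1$, we have $P\ge\kappa S/\cosh2$ and $Q\le\lambda$. Since $\cosh 2<4$, this gives $dS/dD\ge\nu\omega S+\nu\delta$. Hence

$$S(1)\ge\delta(e^{\nu\omega}-1)/\omega>1,$$

a contradiction. The hypothesis also holds for a slightly smaller $\lambda$, so $\lambda>\lambda_c$.

For part 3, let $D_0=\max\{4,\log(4(1+\nu)\kappa)\}$, and suppose that

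$$\nu\delta D_0\,e^{2(1+\nu)\kappa}\le1.\tag{12}$$

While $S\le1$, equation (11) gives $dS/dD\le2(1+\nu)\kappa\operatorname{sech}^2(D)\,S+\nu\delta$. By Grönwall's inequality, $S\le D/D_0$ on $[0,D_0]$.

For $D\ge D_0$ and $S\le D/2$, equation (11) gives

$$dS/dD\le(1+\nu)\kappa e^{-D}+\nu\delta\le1/2.$$

Thus $S\le D/2$ forever, and $V\to-\infty$. For small enough $c$, the hypotheses of part 3 imply (12) with $\lambda+1$ in place of $\lambda$. Hence $\lambda_c\ge\lambda+1$. ∎

## D Analysis with a Critical Signal

This section proves Theorem 4.4. We work on the event of Lemma A.2. By (3), a margin changes by at most $a(\nu+2)G$ per step, which we take to be at most $1$. Lemma 5.2 then gives $|e_i^{(t)}|=O(a)$ for all $i,t$. Consequently,

$$u_i^{(t+1)}=u_i^{(t)}+a\big(F_i(u^{(t)})+\xi_i^{(t)}\big),\qquad\sup_{i,t}|\xi_i^{(t)}|\le\varepsilon=o(1)+O(a),$$

where

$$F_i(u)=s_i+\kappa\tanh u_i+\nu\delta+\nu\kappa\big[(1-\eta)H_++\eta H_-\big].$$

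Here $H_+$ and $H_-$ are the averages of $\tanh u_k$ over the clean and noisy samples.

### D.1 First Stage

Let $\bar u(\tau)$ equal $U(\tau)$ on clean samples and $V(\tau)$ on noisy samples. It solves $\bar u'=F(\bar u)$. The map $F$ is bounded and Lipschitz in the maximum norm, uniformly in $n$. For every fixed $T$, Grönwall's inequality gives

$$\max_{at\le T+1}\|u^{(t)}-\bar u(at)\|_\infty=O(\varepsilon+a).\tag{13}$$

### D.2 Second Stage

For each case of Lemma C.2, we construct a region that is invariant when $a$ and $\varepsilon$ are small. Its constants do not depend on $n$. For a box, it suffices that $F_i$ points inward, with magnitude bounded below, whenever $u_i$ is within distance $1$ of its boundary.

*Case (a).* Take the box where all $u_i\ge L$. If $\lambda\ge1$, then

$$F_i\ge\psi(+\infty)-\kappa(1+\nu)(1-\tanh L),$$

which is positive for large $L$. If $\lambda<1$ and $u_i\le L+1$, then $H_\pm\le1$ gives

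$$F_i\ge\psi(+\infty)+|\kappa|(1-\tanh(L+1))>0.$$

*Case (b).* Take the box where clean margins are at least $L_1$ and noisy margins are at most $-L_2$. As $L_1,L_2\to\infty$, the clean drifts tend uniformly to $\lambda(1+\nu\delta)>0$, and the noisy drifts tend uniformly to $\psi(-\infty)$. This suffices if $\lambda\ge1$. If $\lambda<1$, a noisy sample with $u_i\ge-L_2-1$ has

$$F_i\le\psi(-\infty)-|\kappa|(1-\tanh(L_2+1))+\nu|\kappa|(1-\tanh L_1).$$

This is negative once $L_1$ is large enough relative to $L_2$.

*Case (c).* Let $v$ be the vector of differences $u_i-V_\infty$ over noisy samples, with mean $\bar v$. Define $N(v)=|\bar v|+\|v-\bar v\mathbf 1\|_\infty$, which lies between $\|v\|_\infty$ and $3\|v\|_\infty$. Consider the region where clean margins are at least $L$ and $N(v)\le r$.

With $c=|\kappa|\operatorname{sech}^2V_\infty>0$, Taylor's theorem gives

$$v^{(t+1)}=v^{(t)}-ac\big(v^{(t)}+\nu\eta\,\bar v^{(t)}\mathbf 1\big)+a\,O(r^2+e^{-2L}+\varepsilon)$$

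in the maximum norm. For $ac(1+\nu\eta)\le1$, the linear part contracts $N$ by the factor $1-ac$. Choose $r<|V_\infty|$ small, then $L$ large, and then $\varepsilon$ small. The bound $N\le r$ is preserved. Each clean drift exceeds each noisy drift by at least $2\lambda$, and noisy drifts are $O(r+e^{-2L})$. Clean margins therefore increase.

In each case, $\bar u(\tau)$ eventually stays a fixed distance inside the region. By (13), $u^{(\lceil T/a\rceil)}$ lies in it for a suitable $T$, all small $a$ and all large $n$. The iterates never leave, and the region has the signs claimed in Theorem 4.4. ∎

## E Analysis of Exact Recovery

This section proves Theorem 4.7. Statements hold with probability tending to one, and $o(1)$ terms are uniform in $i$. Lemma A.2 gives

$$\|K\|_2\le\nu+2,\qquad K_{ii}=1+o(1),\qquad\|K_{i,-i}\|_2=o(1),\tag{14}$$

where the index $-i$ omits coordinate $i$. Define $\pi_i=\sum_{k\ne i}K_{ik}$ and $\chi_i=\sum_{k\ne i}K_{ik}s_k$.

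**Lemma E.1.** *We have $\min_i\pi_i=\big(A-\sqrt{2(A+B)}\big)/B+o(1)$.*

*Proof.* Let $\bar z=\frac1n\sum_iz_i$. Then $\pi_i=\frac nd\langle z_i,\bar z\rangle-K_{ii}$ and $\|\bar z\|_2^2=(A+B+o(1))\log n$. The residuals $z_i-\bar z$ are jointly independent of $\bar z$. Their projections on $\bar z/\|\bar z\|_2$ are therefore distributed as $n$ independent standard normal variables minus their mean. The smallest is $-(1+o(1))\sqrt{2\log n}$. Substitution proves the claim. ∎

**Lemma E.2.** *For each $i$, consider at most $3n^2$ random vectors $r\in\mathbb R^{n-1}$ determined by $s$ and $(z_k)_{k\ne i}$. There is $C_0=C_0(A,B)\ge\nu$ such that $|K_{i,-i}\,r|\le C_0\|r\|_n$ holds for all these pairs $(i,r)$.*

*Proof.* We have $K_{i,-i}r=\langle z_i,v\rangle$, where $v=Z_{-i}^\top r/d$ is independent of $z_i$. Except with probability $2n^{-4}$, its absolute value is at most $(R+\sqrt{8\log n})\|v\|_2$. Take a union bound, and use $\|v\|_2\le\sqrt{(\nu+2)n/d}\,\|r\|_n$. ∎

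### E.1 Leave-One-Out Flows

Assume $A^2>2(A+B)$. By Lemma E.1, $\min_i\pi_i\ge\pi_0$ for a constant $\pi_0\in(0,\nu]$. Choose $\lambda_0\ge C_0+7$ large enough for Lemma C.1, and fix $\lambda\ge\lambda_0$.

Put $g(u)=s+\kappa\tanh u$, applied coordinatewise, and $g_\infty=s+\kappa\mathbf 1$. We first study the flow $u'=Kg(u)$ from $u(0)=0$. Let $u^{[i]}\in\mathbb R^{n-1}$ be the same flow with sample $i$ removed. With $\bar u$ as in Appendix D, we have $g(\bar u)=P\mathbf 1+Qs$.

Apply Lemma E.2 to $\mathbf 1$, to $s_{-i}$, and to the vectors

$$g(u^{[i]}(\tau))-g(\bar u(\tau))_{-i},\qquad g(u^{[i]}(\tau))-(g_\infty)_{-i},\tag{15}$$

at all multiples $\tau$ of $1/n$ in $[0,n]$. These vectors are $O(\sqrt n)$-Lipschitz in $\tau$. The conclusion of the lemma therefore extends to all $\tau\le n$, with an additive $o(1)$. We also obtain $|\chi_i|\le C_0$, and hence

$$(Kg_\infty)_i=K_{ii}(s_i+\kappa)+\kappa\pi_i+\chi_i\ge5-o(1).\tag{16}$$

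The difference $W_i=u_{-i}-u^{[i]}$ starts at zero and satisfies

$$\|W_i'\|_2\le(\nu+2)\|g(u)_{-i}-g(u^{[i]})\|_2+o(1).\tag{17}$$

### E.2 First Stage

Choose $L>0$ with $2\lambda(1+C_0)e^{-2L}\le1$. By Lemma C.1, there is a constant $T$ at which all the solutions of (10) exceed $L+3$.

On $[0,T]$, Lemma A.2 and Grönwall's inequality give $\|u-\bar u\|_n=o(1)$. Similarly, (17) gives $\|W_i\|_2=o(1)$. Now decompose

$$\begin{aligned}u_i'={}&K_{ii}g(u)_i+\pi_iP+\chi_iQ\\&+K_{i,-i}\big(g(u^{[i]})-g(\bar u)_{-i}\big)+K_{i,-i}\big(g(u)_{-i}-g(u^{[i]})\big).\end{aligned}$$

The first term on the second line is $o(1)$ by the bound for (15). The second is $o(1)$ by (14). Thus $u_i$ solves (10), with parameters $(s_i,\pi_i,\chi_i)$, up to an $o(1)$ error in the derivative. It follows that $\min_iu_i(T)\ge L+2$.

### E.3 Second Stage

Write $\tau=T+\varsigma$, where $0\le\varsigma\le1+\log n$. Consider the maximal initial interval on which

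$$\min_ku_k\ge L+1+2\varsigma,\qquad\max_i\|W_i\|_2\le1+\varsigma.\tag{18}$$

On this interval, all coordinates of $u$ and of each $u^{[i]}$ are at least $L+\varsigma$. Therefore

$$\|g(u)_{-i}-g(u^{[i]})\|_2\le4\lambda e^{-2\varsigma}\|W_i\|_2.\tag{19}$$

The coefficient is integrable. By (17) and Grönwall's inequality, $\|W_i\|_2\le o(1)(1+\varsigma)$. In particular, (19) is uniformly $o(1)$.

The coordinates of $g(u)$ and $g(u^{[i]})$ are within $2\lambda e^{-2L}$ of those of $g_\infty$. Using the second family in (15), together with (14) and (16),

$$u_i'\ge(Kg_\infty)_i-2\lambda(1+C_0)e^{-2L}-o(1)\ge3.$$

Both inequalities in (18) thus remain strict, so the interval is the whole range. On it, $\min_iu_i\ge L+2+3\varsigma$.

### E.4 Gradient Descent and Test Error

For the ELR iterates, (3) gives $\|u^{(t+1)}-u^{(t)}\|_2=O(a\sqrt n)$. Lemma 5.2 implies $\|e^{(t)}\|_2=O(an)$ for all $t$. The vector field $Kg$ is $(\nu+2)\lambda$-Lipschitz. By the discrete Grönwall inequality,

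$$\max_{at\le T+1+\log n}\|u^{(t)}-u(at)\|_2=O\big(a\,n^{1+(\nu+2)\lambda}\log n\big).$$

This is $o(1)$ for $a\le n^{-C_1}$, where $C_1=(\nu+2)\lambda+2$. All margins are therefore positive for $T\le at\le T+1+\log n$, and they exceed $\log n$ at the end of this range.

Whenever all margins exceed $\log n$,

$$\|g^{(t)}-g_\infty\|_2\le2\lambda n^{-3/2}+O(an)=o(1).$$

By (16), every margin then increases at the next step. This proves exact recovery at all later times.

For large $t$, the vector $w^{(t)}$ is consequently a positive multiple of $Z^\top c$, where $\|c-g_\infty\|_n=o(1)$. The entries of $c$ have mean $\bar c=\lambda-2\eta+o(1)$, and $\|c\|_n^2=\bar c^2+4\eta(1-\eta)+o(1)$. Hence

$$\langle Z^\top c,\mu\rangle=(1+o(1))\,nR^2\bar c,\qquad\|Z^\top c\|_2^2=dn\big(\|c\|_n^2+\nu\bar c^2+o(1)\big).$$

Substituting into $\operatorname{err}=\Phi(-\langle w,\mu\rangle/\|w\|_2)$ completes part 1.

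### E.5 Impossibility

Under the prior of part 2, $R^2=(A+o(1))\log n$ with probability tending to one. Lemma E.1 therefore applies conditionally on $\mu$. Integrating out $\mu$, the posterior probability of a labeling $y'$ is proportional to

$$\exp\left(\frac{\|\sum_iy_i'x_i\|_2^2}{2(n+d/(A\log n))}\right)\prod_i\mathbb P(\tilde y_i\mid y_i').$$

Flipping coordinate $i$ of the true labeling changes its log posterior by at least

$$-\frac{2d\,\pi_i}{n+d/(A\log n)}-\log\frac{1-\eta}\eta.$$

If $A^2<2(A+B)$, some $\pi_i$ is below a negative constant. The displayed change is then positive, of order $\log n$. So, with probability tending to one, the true labeling is not a posterior mode. Choosing a posterior mode maximizes the probability of exact recovery, which proves part 2. ∎

## F Analysis without ELR

This section proves Proposition 4.6. We work on the event of Lemma A.2, and put $\varepsilon=\|K-K_0\|_{\infty\to\infty}=o(1)$. Let $f=-\ell'$, and let $\tilde u_i=s_iu_i$ be the observed margin. Define

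$$c_i^{(t)}=a\sum_{k<t}f(\tilde u_i^{(k)}),\qquad c_*=\max_ic_i.$$

We use induction on $t$, assuming that all earlier observed margins are nonnegative. Then every $c_i$ is nonnegative and nondecreasing.

Bars with subscripts $+$ and $-$ denote averages over clean and noisy samples. With $H=\nu((1-\hat\eta)\bar c_+-\hat\eta\bar c_-)$, the gradient recursion gives

$$|\tilde u_i-c_i-s_iH|\le\varepsilon c_*.$$

We use two elementary facts. First, $f(v)-f(v')\le L_\ell(v'-v)_+$ for $v,v'\ge0$. Second, suppose that $X_{t+1}\le X_t+(b_t-X_t)_+$, where $b_t$ is nondecreasing and $X_0\le b_0$. Then $X_t\le b_t$ for all $t$. Since $aL_\ell(1+\nu)\le1$, this applies to each of the following three sequences.

1. Let $X=c_k-c_i$ for two samples in the same group. Its increment is at most $aL_\ell(2\varepsilon c_*-X)_+$, so $X\le2\varepsilon c_*$. Each observed margin is thus within $3\varepsilon c_*$ of its group value $\tilde U_\pm=\bar c_\pm\pm H$.

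2. Let $X=\bar c_+-\bar c_-$. Since $\hat\eta\le1/2$, we have $\tilde U_+-\tilde U_-\ge(1+2\nu\hat\eta)X$. The increment of $X$ is therefore at most $aL_\ell(1+\nu)(6\varepsilon c_*-X)_+$, so $X\le6\varepsilon c_*$.

3. Let $X=\tilde U_--\tilde U_+$. Its increment is at most $a(1+2\nu\hat\eta)(\bar f_--\bar f_+)$, which is at most $aL_\ell(1+\nu)(6\varepsilon c_*-X)_+$. Again $X\le6\varepsilon c_*$.

The first two bounds give $\bar c_-\ge(1-8\varepsilon)c_*$, and hence $H\le\nu(1-2\hat\eta+4\varepsilon)c_*$. With the third, every sample satisfies

$$\tilde u_i\ge\tilde U_--9\varepsilon c_*\ge(1-\nu\delta-o(1))\,c_*.$$

For $t\ge1$ we have $c_*\ge af(0)>0$. All observed margins are therefore positive, which completes the induction. ∎
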